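# Differential Privacy with Santha-Vazirani Sources: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Dodis, López-Alt, Mironov and Vadhan (CRYPTO'12) proved that queries of bounded sensitivity can be answered accurately and with differential privacy even if the coins come from a $\gamma$-Santha-Vazirani source, for every $\gamma<1$. Their proof develops a criterion called SV-consistent sampling, and then verifies it for a finite-precision arithmetic coding of the Laplace distribution.

We give a direct proof that needs neither step. Our mechanism uses the first run of equal coins to select a block of integers, and the next few coins to select a noise value in that block. It adds this noise to the answer and rounds. Privacy follows by comparing one noise value with one adjacent block, and utility by summing a geometric series. The same mechanism works for all $\gamma<1$ and achieves the original trade-off between privacy and utility, with smaller constants in the privacy bound.

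## 1 Introduction

Privacy guarantees are normally proved for independent, unbiased coins, which a physical device may fail to supply. In the model of Santha and Vazirani [SV86], an adversary who has seen the earlier coins may give the next one any bias up to $\gamma$. No deterministic procedure can turn such an SV source into a nearly fair bit, and these sources do not suffice for encryption or other traditional privacy tasks [MP90, DOPS04].

Differential privacy [DMNS06] is an exception. The main theorem of Dodis, López-Alt, Mironov and Vadhan [DLMV12, Theorem 5.3] gives, for every $\gamma<1$ and $\varepsilon>0$, a mechanism for low-sensitivity queries that is $\varepsilon$-differentially private under all $\gamma$-SV distributions. Its expected error does not depend on the size of the database.

**The Known Proof.** The mechanism of [DLMV12] adds Laplace noise and rounds to a coarse grid, so that neighboring databases give the same output on most random tapes. The analysis has two stages. First, a condition called *SV-consistent sampling* is shown to imply privacy, by comparing several prefixes associated with the tapes that produce a given output. Second, the condition is verified for an implementation by arithmetic coding. This requires choosing a precision for each endpoint, controlling the truncation errors, and two case analyses of the Laplace distribution.

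Yao and Li [YL15] adapted this approach to bias-control limited sources, using a further variant of consistent sampling. Dodis and Yao [DY15] proved impossibility results for less structured sources. We are not aware of an earlier proof of the positive result that avoids the two stages above.

**Main Question:** Can the theorem be read directly off the definition of an SV source?

**Our Main Result.** It can, once the noise is chosen to fit the source. The definition controls the probability that the tape starts with a given string, so we arrange for the events we compare to be of this form.

Cut the integers into blocks of length $m=2^k$. The tape first names a block in unary, and then names a point of that block with $k$ more coins. Under any SV distribution, adjacent blocks have comparable probabilities, since their names differ only at the end. A single point has an exponentially small share of its block's probability, since it prescribes $k$ further coins.

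Now round the noisy answer down to a multiple of $2m$. Each output then corresponds to a window of $2m$ noise values, and passing to a neighboring database slides the window by at most one step. The window loses a single point, and it contains a whole block adjacent to the block of that point. Hence the relative loss is small.

Section 3 contains the complete proof. It establishes the theorem, with all of its privacy and utility bounds, using this new mechanism. For readers interested in the particular mechanism of [DLMV12], Appendix A gives a short separate proof for that one too. Nothing in Section 3 depends on the appendix.

**Origin of the Ingredients.** Rounding the noisy answer so that neighboring databases share most of their tapes is the central idea of [DLMV12], and we keep it. Noise formed from a geometric block index and a uniform offset appears in the staircase mechanism of Geng and Viswanath [GV12]. Writing an integer as a unary quotient and a binary remainder is Golomb-Rice coding [Gol66]. Shifting and rounding have also been used to reduce the number of unbiased coins needed for privacy [Ghe25, KP26]. Our contribution is the observation that decoding an SV tape in this way reduces privacy to a comparison of two codewords.

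## 2 Sources, Privacy and Utility

**Notation.** Logarithms are in base 2. Bit strings are written in boldface, and $|\mathbf u|$ is the length of $\mathbf u$. For $\gamma\in[0,1)$ we put

$$p=\frac{1+\gamma}{2},\qquad q=\frac{1-\gamma}{2}=1-p,\qquad \alpha=\log\frac1p=1-\log(1+\gamma)\in(0,1].$$

### 2.1 Santha-Vazirani Sources

**Definition 2.1** (SV Source [SV86]). *The source $\mathcal{SV}(\gamma)$ consists of the distributions of infinite tapes $\mathbf r=r_1r_2\ldots$ under which each bit, conditioned on any values of the earlier bits, equals $0$ with probability between $q$ and $p$.*

The case $\gamma=0$ is perfect randomness. Given a distribution in $\mathcal{SV}(\gamma)$, let $P(\mathbf u)$ be the probability that the tape starts with $\mathbf u$. Multiplying conditional probabilities gives the only property of the source that we use:

$$q^{|\mathbf v|}\,P(\mathbf u)\;\le\;P(\mathbf u\mathbf v)\;\le\;p^{|\mathbf v|}\,P(\mathbf u). \tag{2.1}$$

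### 2.2 Mechanisms

**The Model.** We work in the model of [DLMV12]. Two databases are *neighbors* if they differ in one row. The class $\mathcal F_d$ consists of the integer-valued queries $f$ with $|f(D)-f(D')|\le d$ for all neighbors $D,D'$. A mechanism computes an integer $M(D,f;\mathbf r)$. It must have *finite precision*: for each $D,f,z$, some finite number of coins decides whether the output is $z$.

**Definition 2.2** (Privacy and Utility). *A mechanism $M$ is $(\varepsilon,\mathcal{SV}(\gamma))$-differentially private for $\mathcal F_d$ if*

$$\Pr[M(D,f;\mathbf r)=z]\le(1+\varepsilon)\Pr[M(D',f;\mathbf r)=z]$$

*for all $f\in\mathcal F_d$, neighbors $D,D'$, integers $z$, and distributions in $\mathcal{SV}(\gamma)$. It has $(\rho,\mathcal{SV}(\gamma))$-utility if $\mathbb E\,|M(D,f;\mathbf r)-f(D)|\le\rho$ for all $f\in\mathcal F_d$, all $D$, and all such distributions.*

**Definition 2.3** (Accurate and Private Mechanisms). *The class $\mathcal F_d$ admits accurate and private mechanisms w.r.t. $\mathcal{SV}(\gamma)$ if, for some function $g$ and every $\varepsilon>0$, there is an $(\varepsilon,\mathcal{SV}(\gamma))$-differentially private mechanism for $\mathcal F_d$ with $(g(\varepsilon),\mathcal{SV}(\gamma))$-utility.*

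## 3 Accurate and Private Mechanisms from a Unary Code

**The Mechanism.** Fix an integer $k\ge0$ and let $m=2^k$. To each $j\in\mathbb Z$ assign the block $B_j=\{jm,\ldots,jm+m-1\}$ and the codeword

$$\mathbf c_j=\begin{cases}1^{j+1}0&\text{if } j\ge0,\\ 0^{|j|}1&\text{if } j<0.\end{cases}$$

In order, the codewords are $\ldots,0001,\ 001,\ 01,\ 10,\ 110,\ 1110,\ldots$ Every tape starts with exactly one of them, except for the two constant tapes, which have probability zero by (2.1).

> **Mechanism $M_k(D,f;\mathbf r)$.**
>
> 1. Read coins until they form a codeword $\mathbf c_J$.
> 2. Read the next $k$ coins as a binary number $U\in\{0,\ldots,m-1\}$, and set $X=mJ+U$.
> 3. Output $f(D)+X$, rounded down to a multiple of $2m$.

Let $z$ be a multiple of $2m$ and let $y=f(D)$. The output is $z$ exactly when $X$ lies in the window

$$W_y=\{z-y,\ldots,z-y+2m-1\}.$$

The window is finite and each value of $X$ corresponds to one finite prefix of the tape, so $M_k$ has finite precision.

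**Lemma 3.1** (Privacy). *For every $\gamma\in[0,1)$, the mechanism $M_k$ is $(p^k/q^2,\mathcal{SV}(\gamma))$-differentially private for $\mathcal F_1$.*

*Proof.* If $|j-j'|=1$, then deleting the last two bits of $\mathbf c_{j'}$ leaves a (possibly empty) prefix $\mathbf u$ of $\mathbf c_j$. By (2.1),

$$P(\mathbf c_{j'})\ge q^2P(\mathbf u)\ge q^2P(\mathbf c_j). \tag{3.1}$$

Fix an output $z$, and let $y,y'$ be the true answers on two neighboring databases. We may assume $|y-y'|=1$, since there is nothing to prove if $y=y'$. Then $W_y\setminus W_{y'}$ is a single point $x$, and $W_{y'}$ is either $\{x+1,\ldots,x+2m\}$ or $\{x-2m,\ldots,x-1\}$.

Let $B_j$ be the block containing $x$. The window $W_{y'}$ contains all of $B_{j'}$, where $j'=j+1$ in the first case and $j'=j-1$ in the second. The event $X=x$ prescribes $\mathbf c_j$ followed by $k$ more coins. So (2.1) and (3.1) give

$$\Pr[X=x]\;\le\;p^k\,P(\mathbf c_j)\;\le\;\frac{p^k}{q^2}\,P(\mathbf c_{j'})\;\le\;\frac{p^k}{q^2}\,\Pr[X\in W_{y'}].$$

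Since $\Pr[X\in W_y]\le\Pr[X\in W_{y'}]+\Pr[X=x]$, the lemma follows. □

**Lemma 3.2** (Utility). *For every $\gamma\in[0,1)$, the mechanism $M_k$ has $(2m/q,\mathcal{SV}(\gamma))$-utility.*

*Proof.* The offset $U$ adds less than $m$ and the rounding subtracts less than $2m$, so the error is at most $m|J|+2m$. If $|J|\ge t\ge1$, then the first $t$ coins are all equal, which has probability at most $p^{t-1}$ by (2.1). Hence

$$\mathbb E|J|=\sum_{t\ge1}\Pr[|J|\ge t]\le\sum_{t\ge1}p^{t-1}=\frac1q.$$

As $q\le1/2$, the expected error is at most $m/q+2m\le2m/q$. □

Since $p<1$, the two lemmas give the main theorem.

**Theorem 3.3.** *For every $\gamma\in[0,1)$ and every positive integer $d$, the class $\mathcal F_d$ admits accurate and private mechanisms w.r.t. $\mathcal{SV}(\gamma)$. For $\varepsilon\le1$ one may take*

$$g(\varepsilon)=\frac{5d}{q}\left(\frac1{\varepsilon q^2}\right)^{1/\alpha}.$$

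*Proof.* It suffices to treat $\varepsilon\le1$. Take the least $k$ with $p^k\le\varepsilon q^2$, so that $m=2^k<2(\varepsilon q^2)^{-1/\alpha}$. Given $f\in\mathcal F_d$, run $M_k$ on the query $\lfloor f/d\rfloor\in\mathcal F_1$ and multiply the result by $d$. The multiplication only relabels the outputs, so Lemma 3.1 gives privacy. By Lemma 3.2, the expected error is at most $d(2m/q+1)\le g(\varepsilon)$. □

**Comparison of Parameters.** The mechanism of [DLMV12] has a parameter $\tilde\varepsilon\in(0,1]$ and does not depend on $\gamma$. To match it, let $m$ be the power of two in $[1/\tilde\varepsilon,\,2/\tilde\varepsilon)$. Then $M_k$ does not depend on $\gamma$ either. Using $p^k=m^{-\alpha}$ and $p^{-2}=4^\alpha$, we obtain the following bounds for $\mathcal F_1$, for all $\gamma<1$ simultaneously.

| | [DLMV12, Lemmas 5.1 and 5.2] | Lemmas 3.1 and 3.2 |
|---|---|---|
| Privacy, uniform coins | $27\tilde\varepsilon$ | $4\tilde\varepsilon$ |
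| Privacy, $\mathcal{SV}(\gamma)$ | $2(216\tilde\varepsilon)^\alpha\left(\frac{1+\gamma}{1-\gamma}\right)^9$ | $(4\tilde\varepsilon)^\alpha\left(\frac{1+\gamma}{1-\gamma}\right)^2$ |
| Utility, $\mathcal{SV}(\gamma)$ | $O\left(\frac1{\tilde\varepsilon(1-\gamma)}\right)$ | $\frac8{\tilde\varepsilon(1-\gamma)}$ |

## A Proof for the Rounded Laplace Mechanism

Theorem 5.3 of [DLMV12] names a specific family of mechanisms. Here we compare one point with one window to prove the theorem for that family as well. The step of conditioning on a common prefix is borrowed from [DLMV12], but we use none of its lemmas.

**The Mechanism.** Let $m=1/\tilde\varepsilon$ be any positive integer. Let $F$ be the distribution function of the Laplace density $e^{-|s|/m}/(2m)$, and put $t_i=F(i-m/2)$ for $i\in\mathbb Z$. Round each $t_i$ to a dyadic rational $\bar t_i$ with

$$|\bar t_i-t_i|\le\tfrac18\min(t_i-t_{i-1},\ t_{i+1}-t_i). \tag{A.1}$$

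The cells $C_x=[\bar t_x,\bar t_{x+1})$ partition $(0,1)$. Let $X$ be the index of the cell containing the real number $0.r_1r_2\ldots$, and output $f(D)+X$ rounded down to a multiple of $m$.

This covers the construction of [DLMV12, Section 5]. The endpoint called $s_y(j)$ there is $t_{(j+1)m-y}$, and the precision prescribed for it depends only on this index and ensures (A.1).

**Lemma A.1.** *For every $\gamma\in[0,1)$, this mechanism is $(\varepsilon,\mathcal{SV}(\gamma))$-differentially private for $\mathcal F_1$ with $\varepsilon=2(128\tilde\varepsilon)^\alpha(p/q)^7$, and it has $(3m/q,\mathcal{SV}(\gamma))$-utility. For $\gamma=0$ one may take $\varepsilon=16\tilde\varepsilon$.*

*Proof.* Let $\mu$ be the law of $0.r_1r_2\ldots$ It has no atoms, so dyadic intervals correspond to prefixes of the tape and (2.1) applies to them.

*Privacy.* Each output corresponds to a union of $m$ consecutive cells, and changing the true answer by one slides this union by one cell. It therefore suffices to bound $\mu(C)/\mu(W)$, where $W$ is a union of $m$ consecutive cells and $C$ is a cell adjacent to $W$.

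Let $\bar t_i$ be their common endpoint and put $h=e^{-|i-m/2|/m}$. Within distance $m$ of $i-m/2$, the Laplace density lies between $h/(2em)$ and $eh/(2m)$. By (A.1), rounding multiplies the length of a cell by a factor in $[3/4,5/4]$. Hence

$$h/8\le|W|\le2h,\qquad |C|\le2h/m.$$

This already proves the claim for $\gamma=0$.

The point $t_i$ is at distance $h/2$ from an endpoint of $[0,1]$, and $|\bar t_i-t_i|\le h$. So $W\cup C$ lies within $4h$ of that endpoint. Let $w$ be the power of two in $(h/32,\,h/16]$, and let $Q$ be the dyadic interval of length $\min(1,128w)$ at that endpoint. Then $W\cup C\subseteq Q$, and $|Q|=2^aw$ with $0\le a\le7$. Since $|W|\ge2w$, the interval $W$ contains a dyadic interval of length $w$, and so

$$\mu(W)\ge q^a\mu(Q).$$

Let $v$ be the power of two in $[64w/m,\,128w/m)$, so that $|C|\le v$. If $v\le|Q|$, then $C$ is covered by at most two dyadic subintervals of $Q$ of length $v$, which gives

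$$\mu(C)\le2\,(v/|Q|)^\alpha\,\mu(Q)\le2\,(128/m)^\alpha\,p^a\,\mu(Q).$$

If $v>|Q|$, the same bound follows from $C\subseteq Q$. Dividing the last two displays proves the privacy claim.

*Utility.* The error is at most $|X|+m$. Suppose $|X|\ge(n+2)m$ for an integer $n\ge1$. Since $C_X\subseteq(t_{X-1},t_{X+2})$, the number $0.r_1r_2\ldots$ is within $F(-nm)=e^{-n}/2<2^{-n}$ of $0$ or $1$. Its first $n$ bits are then equal, an event of probability at most $p^{n-1}$. Summing these tail bounds gives $\mathbb E|X|\le m(3+1/q)$. The expected error is thus at most $m(4+1/q)\le3m/q$. □

**Remark.** The last display of [DLMV12, Appendix A.2] evaluates $\sum_{n\ge1}np^{n-1}$ as $1/(1-p^2)$, whereas the sum is $1/(1-p)^2$. Once corrected, that calculation gives a factor of $(1-\gamma)^{-2}$ in the utility. The tail summation above confirms the factor $(1-\gamma)^{-1}$ stated in their Lemma 5.2.
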